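# DEMICLOSEDNESS AND BOUNDED MEMORY FOR BILEVEL PSEUDOMONOTONE VARIATIONAL INEQUALITY WITH SPLIT COMMON FIXED POINT PROBLEM CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for variational inequalities constrained by demimetric mappings usually assume demiclosedness. The shrinking projection method avoids this assumption by storing all of its half-spaces. We ask whether boundedly many stored vectors can do the same. In every infinite-dimensional real Hilbert space we construct one multivalued nonexpansive demimetric mapping with a unique fixed point and the following property. Every method that starts at the origin, forms linear combinations and stores boundedly many vectors fails for some selection of values: the fixed point is not even a weak cluster point. For methods with two further properties, shared by safeguarded inertial schemes and limited-memory projection schemes, failure occurs for a continuous single-valued mapping that depends on the method. Nevertheless, for continuous single-valued data we give a method that stores two vectors and, in exact arithmetic, converges strongly to the solution of the bilevel problem. The upper-level operator is strongly monotone and Lipschitz continuous, and neither demiclosedness nor weak continuity is assumed.

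**Keywords and Phrases:** Bilevel pseudomonotone variational inequality problem, split common fixed point problem, demimetric mapping, demiclosedness, bounded memory, shrinking projection method.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65K15, 68Q17.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $C\subset\mathcal H$ a nonempty closed convex set, and $P_C$ the metric projection onto $C$. For an operator $A$, the variational inequality problem (VIP) has the solution set
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
For $i=1,\dots,N$, let $\mathcal T_i$ be a bounded linear operator from $\mathcal H$ into a real Hilbert space $\mathcal H_i$, and let $S_i$ be a demimetric mapping on $\mathcal H_i$. Let $F:\mathcal H\to\mathcal H$ be strongly monotone and Lipschitz continuous. For pseudomonotone $A$, the bilevel pseudomonotone VIP (BPVIP) with a split common fixed point problem (SCFPP) constraint is:
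$$\text{Find }x^*\in\Omega:=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathcal T_i^{-1}\mathrm{Fix}(S_i)\ \text{ with }\ \langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega. \tag{1}$$

Eslamian and Kamandi [10] studied (1) without the lower-level VIP, and Thong et al. [20] studied it without the split constraint. Ceng, Ghosh, Rehman and Zhao [9] treated the full problem. For $N=1$ their method has the following form.

**Algorithm 1.1** (see [9], Algorithm 2). Let $\sigma_n\in(0,1)$, $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\varepsilon_n/\sigma_n\to0$.

*Step 1.* Put $w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1})$, where $\alpha_n,\beta_n\in[0,1]$ make each added term at most $\varepsilon_n$ in norm.

*Step 2.* Obtain $q_n$ from $w_n$ by one subgradient extragradient step for $A$.

*Step 3.* With a self-adaptive step size $\tau_n$, put $x_{n+1}=(I-\sigma_nF)\big(q_n-\tau_n\mathcal T_1^*(I-S_1)\mathcal T_1q_n\big)$.

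Two hypotheses of the strong convergence theorem in [9] involve the weak topology: each $I-S_i$ is demiclosed at zero, and $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous on $C$. Conditions of this kind are standard; see also [8]. They can be dispensed with for nonexpansive single-valued constraints and for monotone lower levels such as those in [5]. For demimetric mappings, however, demiclosedness does not follow from continuity.

The difficulty is already present when
$$N=1,\qquad \mathcal H_1=C=\mathcal H,\qquad \mathcal T_1=F=I,\qquad A=0. \tag{2}$$
Then (1) asks for the fixed point of least norm of $S=S_1$. For quasi-nonexpansive $S$, Bauschke, Chen and Wang [1] showed that closedness in the norm topology suffices if one uses the shrinking projection scheme of Takahashi, Takeuchi and Kubota [19].

**Algorithm 1.2** (see [1, 19]). Put $C_1=\mathcal H$.

*Step 1.* Compute $w_n=P_{C_n}0$ and a value $z_n$ of $S$ at $w_n$.

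*Step 2.* Put $C_{n+1}=\{x\in C_n:\|z_n-x\|\le\|w_n-x\|\}$.

Algorithm 1.2 stores one more half-space at every iteration. Under demiclosedness the old half-spaces can be merged into one [2, 16], as in subgradient aggregation [13]. This raises the question studied here: *can any method that stores boundedly many vectors dispense with demiclosedness?* We prove three results.

(a) The answer is negative when the method must accept any value of a multivalued mapping (Theorem 3.4). In infinite dimension, one nonexpansive mapping defeats all bounded-memory methods in the sense of Definition 2.3, however their coefficients are chosen. Algorithm 1.2 converges for this mapping.

(b) Bounded-memory methods that always use the newest value and track slowly moving values fail even for a continuous single-valued mapping (Theorem 3.5). This covers Algorithm 1.1 and the limited-memory versions of Algorithm 1.2 described in Section 4.

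(c) For continuous single-valued $S_i$ and continuous pseudomonotone $A$, the answer is positive (Theorem 3.8). A method that recomputes old points solves (1) with two stored vectors.

To our knowledge, both the impossibility theorem and the two-vector theorem are new. The examples of Genel and Lindenstrauss [11] and Hundal [12] defeat norm convergence of particular iterations. We borrow their idea of moving through infinitely many coordinates at a finite total cost, and we use a resisting oracle in the sense of [17]. The memory lower bounds in [4, 15] count bits in finite dimension and show that small memory forces more evaluations. In (a), no number of evaluations is sufficient.

Section 2 contains the definitions and auxiliary facts. Section 3 proves (a)–(c). Section 4 applies (b) to two families of algorithms, and Section 5 records the case that remains open.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. For $x\in\mathcal H$ and $y\in C$ we use
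$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad \|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2. \tag{3}$$

**Definition 2.1.** Let $S$ assign a nonempty set $Sx\subset\mathcal H$ to each $x\in\mathcal H$, and suppose that $\mathrm{Fix}(S)=\{x:x\in Sx\}\ne\emptyset$. Single-valued mappings are included. We say that:

(i) $S$ is *$\xi$-demimetric*, where $\xi<1$, if $\langle x-z,x-p\rangle\ge\frac{1-\xi}2\|x-z\|^2$ whenever $z\in Sx$ and $p\in\mathrm{Fix}(S)$;

(ii) $S$ is *quasi-nonexpansive* if it is $0$-demimetric, that is, $\|z-p\|\le\|x-p\|$ for all such $x,z,p$;

(iii) $S$ is *nonexpansive* if the Hausdorff distance between $Sx$ and $Sy$ is at most $\|x-y\|$;

(iv) $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $\mathrm{dist}(x_n,Sx_n)\to0$ imply $x\in\mathrm{Fix}(S)$;

(v) $S$ is *fixed-point closed* if the implication in (iv) holds for strongly convergent sequences.

An operator $A:C\to\mathcal H$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$.

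**Remark 2.2.** The fixed point set of a single-valued demimetric mapping is closed and convex [18]. For continuous pseudomonotone $A$, Minty's lemma gives
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ay,x-y\rangle\le0\ \ \forall y\in C\},$$
so this set is closed and convex as well.

**Definition 2.3.** A *method of memory $m$* for problem (2) is a rule that assigns to each history $z_1,\dots,z_{n-1}$ a linear subspace $E_n$ and a point $w_n\in E_n$, subject to
$$E_1=\{0\},\qquad \dim E_n\le m,\qquad E_{n+1}\subset E_n+\mathbb Rz_n. \tag{4}$$
Its $n$th iterate is any point of $E_n$. A *run for $S$* is a sequence with $z_n\in Sw_n$ for all $n$. A method has *bounded memory* if it has memory $m$ for some $m$.

Thus $E_n$ is the span of the stored vectors, $w_n$ is the evaluation point, and $z_n$ is the value received. New vectors arise only as linear combinations. The coefficients may be any real numbers and may depend on the entire history. This includes Mann, Ishikawa and Halpern iterations, any fixed number of inertial and correction terms, Anderson acceleration of fixed depth, and restarts, all started and anchored at the origin. The method is not given a basis of $\mathcal H$ from which to build vectors.

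**Lemma 2.4.** *Let $M$ be a finite-dimensional subspace, $p\in\mathcal H$ and $a\notin M$. Put $z=P_Mp$, $z'=P_{M+\mathbb Ra}\,p$ and $\tilde a=a-P_Ma$. Then*
$$z'-z=\frac{\langle a,p-z\rangle}{\|\tilde a\|^2}\,\tilde a, \tag{5}$$
$$\|w-p\|^2-\|z'-p\|^2=\|w-z'\|^2\ge\|z-z'\|^2\quad\forall w\in M. \tag{6}$$

*Proof.* The sum $M\oplus\mathbb R\tilde a$ is orthogonal and $p-z\perp M$, which gives (5). For (6), use $p-z'\perp w-z'$ and $z=P_Mz'$. □

The next lemma is the argument of [1, 19], written for arbitrary selections.

**Lemma 2.5.** *If $S$ is quasi-nonexpansive and fixed-point closed, then Algorithm 1.2 converges strongly to the fixed point of least norm for every choice of $z_n\in Sw_n$.*

*Proof.* Since $\mathrm{Fix}(S)\subset C_{n+1}\subset C_n$, the norms $\|w_n\|$ are nondecreasing and do not exceed the norm of any fixed point. By (3), $\|w_k-w_n\|^2\le\|w_k\|^2-\|w_n\|^2$ for $k\ge n$. Hence $\{w_n\}$ converges. Since $w_{n+1}\in C_{n+1}$, we have $\|w_n-z_n\|\le2\|w_n-w_{n+1}\|\to0$. The limit is therefore a fixed point. □

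Algorithm 1.2 satisfies (4) except for the bound on the dimension, with $E_n=\mathrm{span}\{z_1,\dots,z_{n-1}\}$.

## 3. Main results and convergence criteria

We begin with the impossibility results, for which $\mathcal H$ is infinite-dimensional.

A *node* is a tuple $\nu=(d,l_1,\dots,l_k)$ of positive integers with $0\le k\le2d-1$. It is a *leaf* if $k=2d-1$. Otherwise its children are the nodes $\nu l=(d,l_1,\dots,l_k,l)$, $l\ge1$. Fix an orthonormal system consisting of
$$g,\qquad g_j\ (j\ge0),\qquad e_{\nu,i}\ (i\ge1),\qquad f_{\nu,l}\ (l\ge0),$$
where $\nu$ ranges over the nodes. Let $Y_\nu$ be the closed span of the vectors $e$ and $f$ attached to $\nu$ and its descendants. Define
$$\rho_{(d)}=\frac1{64d},\qquad \rho_{\nu l}=\frac{\rho_\nu}{64l},\qquad p_\nu=\rho_\nu f_{\nu,0}+\sum_{l\ge1}\Big(\frac{\rho_\nu}{l}f_{\nu,l}+p_{\nu l}\Big).$$
For a leaf we read $p_{\nu l}=0$ and $Y_{\nu l}=\{0\}$. Since $1+\frac{\pi^2}6(1+2^{-10})<4$, induction from the leaves gives $\|p_\nu\|\le2\rho_\nu$. We may therefore put
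$$p=g+g_0+\sum_{d\ge1}p_{(d)}.$$
Then $P_{Y_\nu}p=p_\nu$, and $p$ is orthogonal to every $e_{\nu,i}$.

Fix $d\ge1$ and consider the following game. A position is a subspace $M$ with $\dim M\le d$, and its *foot* is $z=P_Mp$. The first position is $\{0\}$. We *play* a vector $a$, which produces the new foot $z'=P_{M+\mathbb Ra}\,p$ and the *increment* $z'-z$. An opponent then chooses any next position $M'$ with
$$z'\in M'\subset M+\mathbb Ra,\qquad \dim M'\le d. \tag{7}$$
The foot of $M'$ is $z'$, so the distance from the foot to $p$ never increases. A *play* is any course of this game in which we follow Algorithm 1.

**Algorithm 1**

*Initialization:* Play $g_0+g_d$, which produces the foot $(g_0+g_d)/2$. Then call Routine $(d)$.

*Routine $\nu$.* Let $M^\nu$ be the position at the time of the call, and put
$$V_1=M^\nu+\overline{\mathrm{span}}\{f_{\nu,0},e_{\nu,1},e_{\nu,2},\dots\},\qquad V_{l+1}=V_l+\mathbb Rf_{\nu,l}+Y_{\nu l}.$$
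Set $i=1$. For $l=1,2,\dots$ perform the following *pass*, in which $M$ and $z$ denote the position and foot at its start. The variables $i,l,V_l$ are local to the routine.

*Step 1.* If $\langle z,e_{\nu,i}\rangle\ge\rho_\nu/2$, increase $i$ by one. Put $e=e_{\nu,i}$, and call $i$ the *index* of the pass.

*Step 2.* If $\|P_Me\|^2>1/2$, return.

*Step 3.* Put $r=P_{V_l}p-z$ and play
$$a=e-\frac{\langle e,r\rangle}{\|r\|^2}\,r+f_{\nu,l}.$$

*Step 4.* After the opponent's choice, call Routine $\nu l$, unless $\nu$ is a leaf.

Each routine pushes the foot along one new coordinate after another. The opponent can stop it by storing the current coordinate. Between two pushes, however, a much smaller copy of the routine is run, and this copy must be stopped too.

**Lemma 3.1.** *Suppose that Routine $\nu$ is called at a position $M^\nu\perp Y_\nu$ with foot $z^\nu$, and write $\rho=\rho_\nu$. Until it returns, the following statements hold.*

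(i) *All steps are well defined. Positions from the call up to the start of pass $l$ lie in $V_l$, and Routine $\nu l$ is called at a position orthogonal to $Y_{\nu l}$. All positions lie in $M^\nu\oplus Y_\nu$.*

(ii) *Every foot $z$ satisfies $\|z-z^\nu\|\le4\rho$ and $\|p-z^\nu\|^2-\|p-z\|^2\le\|p_\nu\|^2$.*

(iii) *The increment $h$ in Step 3 of pass $l$ satisfies $\langle h,f_{\nu,l}\rangle\ge\rho/(2l)$ and $\|h\|\le\rho/l$.*

(iv) *The index $i$ of pass $l$ is at least $(\ln l)/9$. If $i\ge2$, every foot $z$ produced during this pass, including Step 4, satisfies*
$$\langle z,e_{\nu,i-1}+17e_{\nu,i}\rangle\ge\rho\Big(\frac12-\frac{20}l\Big). \tag{8}$$

*Proof.* First, (i) implies (ii). The projection of $p$ onto $M^\nu\oplus Y_\nu$ is $q=z^\nu+p_\nu$. Thus $\|p-z\|^2=\|p-q\|^2+\|q-z\|^2$ for every foot $z$. The quantity $\|q-z\|$ starts at $\|p_\nu\|\le2\rho$ and never increases. Both estimates follow.

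We prove (i) and (iii) by induction from the leaves and, for fixed $\nu$, by induction on $l$. We show at the same time that, at the start of pass $l$,
$$M\subset V_l,\qquad \|r\|=\|P_{V_l}p-z\|\ge\rho. \tag{9}$$
For $l=1$ this holds with $r=\rho f_{\nu,0}$.

Assume (9), and suppose that the pass reaches Step 3. We have $r\perp M$ and $f_{\nu,l}\perp V_l$. The vector $a-f_{\nu,l}$ lies in $V_l$, is orthogonal to $r$, and has norm at most one. Consequently,
$$\langle a,p-z\rangle=\frac\rho l,\qquad \tilde a=e-P_Me-\frac{\langle e,r\rangle}{\|r\|^2}r+f_{\nu,l},\qquad 1\le\|\tilde a\|^2\le2. \tag{10}$$
Now (5) gives (iii).

The next position lies in $V_l\oplus\mathbb Rf_{\nu,l}$, which is orthogonal to $Y_{\nu l}$. The induction hypothesis therefore applies to Routine $\nu l$, and all positions in pass $l$ lie in $V_{l+1}\subset M^\nu\oplus Y_\nu$. By (6), (iii), and (ii) for $\nu l$, the pass decreases $\|p-z\|^2$ by at most
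$$\rho^2/l^2+\|p_{\nu l}\|^2=\mathrm{dist}^2(p,V_l)-\mathrm{dist}^2(p,V_{l+1}).$$
Since $\|r\|^2=\|p-z\|^2-\mathrm{dist}^2(p,V_l)$, the norm of $r$ does not decrease from one pass to the next. This proves (9) for $l+1$, and hence (i).

It remains to prove (iv). For every $j$ we have
$$\langle r,e_{\nu,j}\rangle=-\langle z,e_{\nu,j}\rangle. \tag{11}$$
So if $j>i$ and $e_{\nu,j}\perp M$, then Step 3 preserves this orthogonality. Step 4 preserves it by (i) for $\nu l$. In particular, $e_{\nu,i}\perp M$ at the start of the first pass with index $i$.

Suppose that a pass reaches Step 3 with $0\le\langle z,e\rangle<\rho/2$. By Step 2 and (9)–(11),
$$\langle\tilde a,e\rangle=1-\|P_Me\|^2-\frac{\langle z,e\rangle^2}{\|r\|^2}\ge\frac14.$$
Thus $\langle h,e\rangle\ge\rho/(8l)$. Step 4 moves the foot by at most $4\rho_{\nu l}=\rho/(16l)$. Hence:

- throughout the pass, the foot stays within $17\rho/(16l)$ of its starting point;
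- if the pass is completed, it increases $\langle z,e\rangle$ by at least $\rho/(16l)$.

By induction and Step 1, the condition $0\le\langle z,e\rangle<\rho/2$ holds after Step 1 of every pass. The reciprocals of the numbers of the earlier passes with the same index therefore sum to less than $8$. Each index thus contributes at most $9$ to $\sum_{j\le l}1/j$, which gives $9i\ge\ln l$.

Finally, let $i\ge2$, and let $\bar z$ be the foot at the start of the first pass with index $i$. Then $\langle\bar z,e_{\nu,i-1}\rangle\ge\rho/2$ and $\langle\bar z,e_{\nu,i}\rangle=0$. By the two estimates above, the foot at the start of pass $l$ satisfies $\|z-\bar z\|\le17\langle z,e_{\nu,i}\rangle$. Hence $\langle z,e_{\nu,i-1}+17e_{\nu,i}\rangle\ge\rho/2$. During the pass this inner product changes by at most $18\cdot17\rho/(16l)<20\rho/l$. □

**Lemma 3.2.** *Every play has infinitely many moves, and all its positions are orthogonal to $g$. Its successive feet $z_1,z_2,\dots$ are bounded and linearly independent, and $z_{n+1}-z_n\to0$.*

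*Proof.* Routine $(d)$ is called at $\mathbb R(g_0+g_d)\perp Y_{(d)}$. Hence Lemma 3.1 applies to every call, and all positions are orthogonal to $g$.

No routine returns in its first pass, since $e_{\nu,1}\perp M^\nu$. Thus, when a routine that is not a leaf returns at a position $M$, one of its children has just returned at the same position. If Routine $(d)$ returned, we would obtain $2d$ orthonormal vectors $e^1,\dots,e^{2d}$, one from each level, with $\|P_Me^k\|^2>1/2$. This contradicts
$$\sum_k\|P_Me^k\|^2\le\dim M\le d.$$
So Routine $(d)$ never returns, and every move is followed by another.

By Lemma 3.1(i) and induction from the root, all positions up to the call of Routine $\nu$ are orthogonal to $Y_\nu$. Hence all feet preceding Step 3 of its pass $l$ are orthogonal to $f_{\nu,l}$. By (iii), the new foot is not. This proves linear independence. Finally, $\|z_n\|\le\|p\|$, and (6) gives $\sum\|z_{n+1}-z_n\|^2\le\|p\|^2$. □

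The next lemma is uniform over all plays.

**Lemma 3.3.** *For each $s\ge1$, let $z^s$ and $h^s$ be the new foot and the increment of some move in some play, with any value of $d$. If $h^s\to0$, then $\{z^s\}$ has no strongly convergent subsequence.*

*Proof.* Suppose, after passing to a subsequence, that $\{z^s\}$ converges strongly. Then
$$\langle z^s,v^s\rangle\to0\quad\text{whenever }v^s\rightharpoonup0. \tag{12}$$
Initial moves have increments of norm $2^{-1/2}$ and may be discarded. Give the move in Step 3 of pass $l$ of Routine $(d,l_1,\dots,l_k)$ the address $(d,l_1,\dots,l_k,l)$. By Lemma 3.1(iii), the address determines a positive lower bound for the norm of the increment. So each address occurs for only finitely many $s$.

Let $d_s$ be the first entry of the $s$th address. By Lemma 3.1(ii),
$$\langle z^s,g_{d_s}\rangle\ge\tfrac12-4\rho_{(d_s)}\ge\tfrac14.$$
In view of (12), $\{d_s\}$ is bounded. We may assume that $d_s$ and the length of the address are constant.

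Some entry of the address is unbounded; consider the first one. Along a subsequence the preceding entries form a fixed node $\nu$, and this entry $l_s$ tends to infinity. The foot $z^s$ is produced during pass $l_s$ of Routine $\nu$. By Lemma 3.1(iv), the index $i_s$ of that pass tends to infinity. Thus $e_{\nu,i_s-1}+17e_{\nu,i_s}\rightharpoonup0$, and (8) contradicts (12). □

**Theorem 3.4.** *Let $\mathcal H$ be infinite-dimensional. There exist $p\in\mathcal H$, a unit vector $g$ with $\langle p,g\rangle=1$, and a multivalued mapping $S$ on $\mathcal H$ with the following properties.*

(i) *The values of $S$ are closed balls, and $\mathrm{Fix}(S)=Sp=\{p\}$. The mapping is nonexpansive, $0$-demimetric and fixed-point closed.*

(ii) *Algorithm 1.2 converges strongly to $p$ for every choice of values of $S$.*

(iii) *Every method of bounded memory has a run for $S$ in which $E_n\perp g$ for all $n$. In this run the iterates stay at distance at least one from $p$, and $p$ is not a weak cluster point of them.*

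*Proof.* Take $p$ and $g$ as above. Let $\mathcal A$ consist of all pairs $(w,z)$ such that, at some move of some play, $w$ belongs to the current position and $z$ is the new foot. Define
$$R(x)=\max\Big\{0,\ \sup_{(w,z)\in\mathcal A}\big(\|z-p\|-\|x-w\|\big)\Big\},\qquad Sx=\{z:\|z-p\|\le R(x)\}.$$
By (6), $\|z-p\|\le\|w-p\|$ on $\mathcal A$. Hence $R(x)\le\|x-p\|$, and $R$ is $1$-Lipschitz. Moreover,
$$z\in Sw\quad\forall(w,z)\in\mathcal A. \tag{13}$$

*Step 1.* We claim that $R(x)<\|x-p\|$ for $x\ne p$. Otherwise there are $(w^s,z^s)\in\mathcal A$ with $\|z^s-p\|-\|x-w^s\|\to\|x-p\|$. Since $\|z^s-p\|\le\|p\|$, the points $w^s$ are bounded. Both gaps in
$$\|z^s-p\|\le\|w^s-p\|\le\|w^s-x\|+\|x-p\|$$
then tend to zero.

From the first gap and (6), we get $w^s-z^s\to0$, and the corresponding increments tend to zero. For the second gap, put $u=(x-p)/\|x-p\|$ and $v^s=w^s-x$. Squaring gives $\|v^s\|-\langle v^s,u\rangle\to0$. Therefore
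$$\big\|v^s-\|v^s\|u\big\|^2=2\|v^s\|\big(\|v^s\|-\langle v^s,u\rangle\big)\to0.$$
So $\{w^s\}$, and with it $\{z^s\}$, has a strongly convergent subsequence. This contradicts Lemma 3.3.

*Step 2.* The Hausdorff distance between $Sx$ and $Sy$ equals $|R(x)-R(y)|$. The function $\mathrm{dist}(x,Sx)=\|x-p\|-R(x)$ is continuous and, by Step 1, vanishes only at $p$. Also $R(p)=0$, and $\|z-p\|\le\|x-p\|$ for $z\in Sx$. This proves (i). Lemma 2.5 gives (ii).

*Step 3.* Given a method of memory $m$, take $d=m+1$ and $z_0=0$. Use $M_n=E_n+\mathbb Rz_{n-1}$ as the $n$th position. Let $a_n$ be the vector played by Algorithm 1, and return the new foot $z_n$ to the method. By (4),
$$z_n\in M_{n+1}\subset M_n+\mathbb Ra_n,\qquad \dim M_{n+1}\le d.$$
Thus (7) holds, and we obtain a play. Since $w_n\in M_n$, (13) shows that $z_n\in Sw_n$. By Lemma 3.2, $E_n\perp g$ for all $n$. □

The mapping $S$ depends neither on the method nor on its memory. The choice of $z_n$ uses only $E_1,\dots,E_n$, so (iii) also holds for every realization of a randomized method.

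We next pass to single-valued mappings. For a given method, call a sequence of values $\{z_n\}$ *slow* if it is bounded and linearly independent, $z_{n+1}-z_n\to0$, and some point $q$ satisfies $\|z_n-q\|<\|w_n-q\|$ for all $n$. Consider two properties of a method:

(M1) For every slow sequence, $w_{n+1}\notin E_n$ for all $n$.

(M2) For every slow sequence, $w_n-z_n\to0$.

Property (M1) says that the newest value enters the next evaluation point with a nonzero coefficient. Below, *fails* means that $E_n\perp g$ for all $n$.

**Theorem 3.5.** *Let $\mathcal H$ be infinite-dimensional, and let a method of bounded memory be given.*

(i) *For any numbers $\delta_n>0$ there exist a single-valued, quasi-nonexpansive, fixed-point closed mapping $T$ with $\mathrm{Fix}(T)=\{p\}$, and points $w_n'$ with $\|w_n'-w_n\|\le\delta_n$, such that the method fails when it receives $z_n=Tw_n'$.*

(ii) *Under (M1), one can take $w_n'=w_n$.*

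(iii) *Under (M1) and (M2), one can take $w_n'=w_n$ and $T$ locally Lipschitz continuous.*

*Proof.* Take the run constructed in Theorem 3.4. Its increments are nonzero, so it is slow by Lemma 3.2 and (6), with $q=p$.

(i) Since $M_n\ne\{0\}$ for $n\ge2$, we can choose pairwise distinct points $w_n'\in M_n$ with $\|w_n'-w_n\|\le\delta_n$. Put $Tw_n'=z_n$, and $Tx=p$ at all other points. By (13), $Tx\in Sx$ for every $x$. The stated properties of $T$ follow from Theorem 3.4(i).

(ii) The points $w_1,\dots,w_n$ lie in $\mathrm{span}\{z_1,\dots,z_{n-1}\}$. By (M1) and linear independence, $w_{n+1}$ does not. So the points $w_n$ are already distinct.

(iii) By Lemma 3.3 and (M2), $\{w_n\}$ has no strong cluster point. Choose radii $t_n$ with
$$0<t_n<\min\Big\{\frac1n,\ \|w_n-p\|-\|z_n-p\|,\ \frac12\inf_{k\ne n}\|w_k-w_n\|\Big\}.$$
The closed balls of radius $t_n$ about $w_n$ are disjoint and form a locally finite family. Hence
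$$Tx=p+\sum_n\max\Big\{0,1-\frac{\|x-w_n\|}{t_n}\Big\}(z_n-p)$$
is locally Lipschitz, and $Tw_n=z_n$. On the $n$th ball, $\|Tx-p\|\le\|z_n-p\|<\|x-p\|$. Elsewhere $Tx=p$. Thus $T$ is quasi-nonexpansive and $\mathrm{Fix}(T)=\{p\}$. □

We now show that Theorem 3.5(iii) does not extend to all bounded-memory methods. Let $\mathcal H$ be any real Hilbert space, and consider the full problem (1) under the following assumptions:

(C1) $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitz continuous.

(C2) $A:C\to\mathcal H$ is pseudomonotone and norm continuous.

(C3) Each $S_i:\mathcal H_i\to\mathcal H_i$ is single-valued, $\xi_i$-demimetric and norm continuous.

(C4) Each $\mathcal T_i$ is bounded and linear, and $\Omega\ne\emptyset$.

(C5) $\sigma_n\in(0,1)$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$.

By Remark 2.2, $\Omega$ is closed and convex, so (1) has a unique solution $x^*$. Define continuous mappings on $\mathcal H$ by
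$$G_0=F,\qquad G_j=\mathcal T_j^*(I-S_j)\mathcal T_j\ \ (1\le j\le N),\qquad G_{N+1}=I-P_C,\qquad G_{N+2}=AP_C.$$
For $y\in\mathcal H$ put
$$H_j(y)=\{x:\langle G_jy,x-y\rangle\le0\}\ \ (1\le j\le N+1),\qquad H_{N+2}(y)=\{x:\langle AP_Cy,x-P_Cy\rangle\le0\}.$$
Each of these sets is a half-space or $\mathcal H$. Each contains $\Omega$, by (C3), (3) and Remark 2.2.

An *instruction* is a mapping $y\mapsto\alpha y+\beta G_jy$ with $\alpha,\beta\in\mathbb Q$ and $0\le j\le N+2$. A *word* is a finite, possibly empty, composition of instructions. Fix a list $(\pi_k,j_k)_{k\ge0}$ containing every pair of a word and an index in $\{1,\dots,N+2\}$. By inserting copies of the empty word, arrange that $\pi_k$ has length at most $k$. As a list of coefficients and indices, it depends only on $N$.

**Algorithm 2**

*Initialization:* Set $x_1=0$ and $n=1$.

*Step 1.* Let $k=k(n)$ be the largest integer such that $2^k$ divides $n$.

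*Step 2.* Set $y:=0$ and apply the instructions of $\pi_k$ in turn, overwriting $y$ each time.

*Step 3.* Compute $u_n=P_{H_{j_k}(y)}x_n$ and $x_{n+1}=(I-\sigma_nF)u_n$. Increase $n$ by one and go to Step 1.

Only the current iterate and $y$ are kept between evaluations. In the case (2), this is a method of memory two. Since $\sum_{t\le n}k(t)\le n$, the first $n$ iterations use at most $3n$ evaluations of the mappings $G_j$.

Let $L$ be the smallest closed linear subspace such that $G_j(L)\subset L$ for all $j$. All vectors in Algorithm 2 belong to $L$. The next proof adapts the compute, use and erase device of Ben-Or and Cleve [3] and of catalytic computation [7].

**Lemma 3.6.** *The points $\pi(0)$, where $\pi$ ranges over the words, are dense in $L$.*

*Proof.* Write $y\leadsto y'$ if $y'$ lies in the closure of $\{\pi(y):\pi\text{ a word}\}$. Words are continuous, so this relation is transitive. Also $y\leadsto\alpha y+\beta G_jy$ for all real $\alpha,\beta$. It follows that
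$$L'=\{v:\ y\leadsto y+tv\ \text{ for all }y\in\mathcal H,\ t\in\mathbb R\}$$
is a closed linear subspace.

Let $v\in L'$, $y\in\mathcal H$, $t\in\mathbb R$ and $\delta>0$, and put $b=G_j(v+\delta y)$. Then
$$y\ \leadsto\ \delta y\ \leadsto\ v+\delta y\ \leadsto\ v+\delta y+\delta tb\ \leadsto\ \delta y+\delta tb\ \leadsto\ y+tb.$$
Letting $\delta\downarrow0$ gives $y\leadsto y+tG_jv$. Thus $G_j(L')\subset L'$ for every $j$, so $L\subset L'$. In particular, $0\leadsto v$ for every $v\in L$. □

**Lemma 3.7.** *Put $Q_k=H_{j_k}(\pi_k(0))$. Then $L\cap\bigcap_kQ_k\subset\Omega$.*

*Proof.* Let $x$ belong to the left-hand side. By Lemma 3.6 and continuity, $x\in H_j(y)$ for all $y\in L$ and $1\le j\le N+2$.

For $j\le N+1$, take $y=x-tG_jx$ with $t>0$. Then $\langle G_jy,G_jx\rangle\le0$, and letting $t\downarrow0$ gives $G_jx=0$. In particular, $x\in C$. For $j\le N$ we obtain
$$0=\langle G_jx,x-x^*\rangle\ge\frac{1-\xi_j}2\|(I-S_j)\mathcal T_jx\|^2,$$
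so $\mathcal T_jx\in\mathrm{Fix}(S_j)$.

Next, $v=P_C(x-Ax)$ lies in $L\cap C$. Use $x\in H_{N+2}(x+t(v-x))$ and let $t\downarrow0$. This gives $\langle Ax,x-v\rangle\le0$. By (3), $\|x-v\|^2\le\langle Ax,x-v\rangle$. Hence $x=v$, that is, $x\in\mathrm{VI}(C,A)$. □

It remains to combine hybrid steepest descent [21] with the periodic use of each constraint, a type of control that goes back to Browder [6].

**Theorem 3.8.** *Under (C1)–(C5), the sequence $\{x_n\}$ generated by Algorithm 2 converges strongly to the unique solution $x^*$ of the BPVIP with the SCFPP constraint.*

*Proof.* *Step 1.* For large $n$ we have $\sigma_n\le\eta/\kappa^2$ and $\eta\sigma_n\le1/2$. Then $I-\sigma_nF$ is Lipschitz with constant $(1-\eta\sigma_n)^{1/2}$. Since $x^*\in Q_{k(n)}$,
$$\|x_{n+1}-x^*\|\le(1-\eta\sigma_n/2)\|x_n-x^*\|+\sigma_n\|Fx^*\|.$$
Hence $\{x_n\}$ lies in a closed ball $B$, and $\{Fu_n\}$ is bounded. Put
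$$\Gamma_n=\|x_n-x^*\|^2,\qquad s_n=\|u_n-x_n\|,\qquad \psi(x)=\langle Fx^*,x^*-x\rangle.$$
By (3) and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we have for large $n$
$$\Gamma_{n+1}\le(1-\eta\sigma_n)(\Gamma_n-s_n^2)+2\sigma_n\psi(x_{n+1}). \tag{14}$$

*Step 2.* Fix $\varepsilon>0$. The sets
$$\{x\in L\cap B:\ \psi(x)\ge\varepsilon,\ \mathrm{dist}(x,Q_k)\le1/K\ \text{ for }0\le k\le K\},\qquad K\ge1,$$
are nested and weakly compact. By Lemma 3.7 and (1), their intersection is empty. Fix $K$ for which the set is empty, and put $W=2^{K+1}$ and $\theta=1/(K(2W+1))$.

Let $n$ be so large that $\sigma_t\|Fu_t\|\le\theta$ for all $t\ge n$. Suppose that
$$s_n,\dots,s_{n+W-1}\le\theta. \tag{15}$$
Then $x_n,\dots,x_{n+W}$ are within $2W\theta$ of one another. For each $k\le K$, some $t\in[n,n+W-1]$ has $k(t)=k$, and then $\mathrm{dist}(x_t,Q_k)=s_t\le\theta$. Thus each of $x_n,\dots,x_{n+W}$ is within $1/K$ of each of $Q_0,\dots,Q_K$. By the choice of $K$, we have $\psi<\varepsilon$ at all these points.

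*Step 3.* Put $\Delta_n=\max\{0,\Gamma_n-2\varepsilon/\eta\}$. We claim that, for all large $n$,
$$\Delta_{n+W}\le\Delta_n\prod_{t=n}^{n+W-1}(1-\eta\sigma_t). \tag{16}$$
Under (15), this follows from (14) and Step 2.

If (15) fails, then (14), boundedness and $\sigma_n\to0$ give $\Gamma_{n+W}\le\Gamma_n-\theta^2/4$ for large $n$. Hence $\Delta_{n+W}\le\max\{0,\Delta_n-\theta^2/4\}$. This again implies (16) for large $n$, because $\{\Delta_n\}$ is bounded and the product tends to one.

Iterating (16) in each residue class modulo $W$ and using $\sum\sigma_n=\infty$, we get $\Delta_n\to0$. Thus $\limsup\Gamma_n\le2\varepsilon/\eta$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. □

**Remark 3.9.** These results compare with [1, 9] as follows.

(i) Theorem 3.8 solves the problem of [9] with bounded memory. It does not require Lipschitz continuity of $A$, weak lower semicontinuity of $\|A(\cdot)\|$, or knowledge of the $\xi_i$. It assumes continuity of $S_i$ in place of demiclosedness; neither condition implies the other.

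(ii) For continuous single-valued mappings, Theorem 3.8 replaces the growing family of half-spaces in [1] by two vectors. Theorem 3.4 shows that no bounded replacement exists in the generality of Lemma 2.5.

(iii) Algorithm 2 is an existence result. It enumerates words and relies on exact cancellation in Lemma 3.6. We claim no rate of convergence and no numerical stability for it.

## 4. Illustrations

We verify (M1) and (M2) for two families of methods in the case (2).

**Example 4.1.** Consider Algorithm 1.1 with $\xi_1=0$ and $x_0=x_1=w_0=0$. Here $q_n=w_n$. When $z_n\ne w_n$, the step size rule of [9] reduces to $\tau_n\in[\epsilon,1-\epsilon]$ for a fixed $\epsilon>0$, and
$$x_{n+1}=(1-\sigma_n)\big((1-\tau_n)w_n+\tau_nz_n\big).$$
Fix any admissible rule for choosing the parameters from the history. With $E_n=\mathrm{span}\{x_n,w_n\}$, we obtain a method of memory two.

Let $\{z_n\}$ be slow. The coefficient of $z_n$ in $w_{n+1}$ is $(1+\alpha_{n+1})(1-\sigma_n)\tau_n>0$, which gives (M1). Moreover,
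$$\|w_{n+1}-z_{n+1}\|\le(1-\epsilon)\|w_n-z_n\|+\sigma_n\|z_n\|+2\varepsilon_{n+1}+\|z_{n+1}-z_n\|,$$
which gives (M2). By Theorem 3.5(iii), demiclosedness cannot be replaced by local Lipschitz continuity in the convergence theorem of [9], for any such parameter rule.

**Example 4.2.** Fix $m\ge1$ and modify Algorithm 1.2 as follows. Start with $C_1=\mathcal H$ and $w_1=0$, and put
$$D_n=\{x\in C_n:\|z_n-x\|\le\|w_n-x\|\},\qquad w_{n+1}=P_{D_n}0.$$
Describe $C_{n+1}$ by at most $m$ nonnegative combinations of the affine inequalities describing $D_n$. They may be chosen by any rule for which $P_{C_{n+1}}0=w_{n+1}$. For $m=1$ this is the hybrid projection method of [2, 16].

With $E_n$ the span of the stored normals, the method has memory $m$. Let $\{z_n\}$ be slow, with the associated point $q$. Then $q\in D_n$, so $\|w_n\|\le\|q\|$. By (3),
$$\|w_n-z_n\|^2\le4\|w_{n+1}-w_n\|^2\le4\big(\|w_{n+1}\|^2-\|w_n\|^2\big)\to0,$$
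which is (M2). Since $w_n=P_{C_n}0\notin D_n$, the newest inequality has a positive multiplier in the projection defining $w_{n+1}$. Its normal is $w_n-z_n\notin E_n$, so (M1) holds.

Hence, in infinite dimension, for every $m$ and every such aggregation rule, the method fails for some locally Lipschitz quasi-nonexpansive mapping. Algorithm 1.2 and Algorithm 2 both converge strongly for that mapping.

## 5. Conclusions

In infinite-dimensional Hilbert spaces, no bounded-memory method built from linear combinations can replace demiclosedness by fixed-point closedness when values are selected arbitrarily. The same holds for single-valued mappings when evaluation points carry arbitrarily small errors. No fixed number of inertial terms, correction terms or aggregated half-spaces removes this obstruction. For continuous single-valued data and exact arithmetic, two stored vectors suffice for the whole BPVIP with the SCFPP constraint.

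One case is not decided here: single-valued, fixed-point closed mappings that are discontinuous and are evaluated exactly. By Theorem 3.5(ii), a bounded-memory method for this class would have to violate (M1).

## 6. List of abbreviations

(a) Variational Inequality Problem (VIP)

(b) Bilevel Pseudomonotone Variational Inequality Problem (BPVIP)

(c) Split Common Fixed Point Problem (SCFPP)
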